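# A Short Proof that RepLasso Traces the Global Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** RepLasso is a greedy homotopy method of Wauthier and Donnelly for least squares regression under a nonconvex group constraint. Their main theorem says that it finds the whole path of global minima, provided these minima are unique, lie in one family of weighted $\ell_1$ balls and have nested supports. We give a short, self-contained proof under the same hypotheses. The weight that RepLasso gives an inactive variable is the rate at which the constraint function grows when that variable is switched on. Global minima therefore satisfy the very optimality conditions that the algorithm follows. Neither a decomposition of the constraint ball nor an analysis of its local minima is needed. We also obtain their two support recovery theorems from a single statement, which removes two assumptions from the second.

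## 1 Introduction

Consider an $n\times p$ design matrix $X$ and responses

$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I),\tag{1}$$

where $\sigma>0$ and $w$ is independent of $X$. Suppose the variables fall into groups, and only a few members of a few groups matter. Wauthier and Donnelly [1] estimate $\beta^*$ by least squares subject to a nonconvex constraint $\Omega(\beta)\le\tau$. Their algorithm, RepLasso, runs the Lasso homotopy method [2, 3] with one change: when a variable enters the model, the inactive members of its group receive a larger penalty weight.

Theorem 1 of [1] states that, under an assumption called **A0**, this rule produces the global minima. Its proof rests on three propositions:

- the constraint ball is a union of weighted $\ell_1$ balls;
- its local minima form piecewise linear paths, which is argued from the concave kinks of the ball and a result of Rosset and Zhu [4];
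- raising the weights of zero coefficients does not change a weighted Lasso solution.

An induction along the run of the algorithm then finishes the argument. That induction leaves implicit why the variable selected next under the provisional weights is also the next variable on the optimal path.

We argue in the opposite direction, starting from the optimal path and checking that it obeys the rules of the algorithm. All we need about the shape of $\Omega$ is two inequalities, (3) and (4) below, which can be read off from its definition. The first identifies the weights of the active variables. The second shows that no inactive variable is selected too early. The only optimization result we quote is the subgradient condition for the Lasso.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the algorithm and proves the theorem. Section 5 treats support recovery, and Section 6 concludes. The remaining proofs are in the appendices.

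## 2 Related Research

The problem, the algorithm and the theorem are due to Wauthier and Donnelly [1], whose proof is the only one we know. We follow the numbering of their arXiv version. The underlying homotopy is that of Osborne et al. [2] and Efron et al. [3]. We write it as Mairal and Yu [5] do, and like them we deduce continuity of a solution path from uniqueness. The uniqueness argument in Proposition 1 is taken from Tibshirani [6, Section 2.2]. The last part of that proposition is the usual "one at a time" condition [3, 5], which we verify for completeness.

Within a group, $\Omega$ is a nonconvex sorted $\ell_1$ penalty in the sense of Huang et al. [7]. They write such penalties as minima of weighted $\ell_1$ norms and relate their local minima to weighted problems. The inequality in (3) is the elementary half of that representation, and also of [1, Proposition 1]. Bounding a nonconvex penalty by a weighted $\ell_1$ norm that touches it is familiar from local linear approximation [8]. Passing from a penalized minimum to a constrained one is the classical argument of Everett [9]. Our contribution is to combine these elementary facts with (4), so that the optimal path can be matched directly to the algorithm.

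## 3 The Nonconvex Problem and its Surrogates

Write

$$L(\beta)=\tfrac12\|y-X\beta\|_2^2,\qquad c(\beta)=X^\top(y-X\beta),\qquad N_s(\beta)=\sum_j s_j|\beta_j|,$$

and let $S(\beta)$ be the support of $\beta$. The loss in [1] has a further factor $1/n$, which only rescales the penalty parameter. We assume $X^\top y\ne0$, since otherwise zero solves every problem below.

Let $\mathcal G$ partition $\{1,\dots,p\}$ into groups of size at least two, with parameters $\theta_G\ge0$. The constraint function of [1] is

$$\Omega(\beta)=\sum_{G\in\mathcal G}\ \sum_{\substack{i,j\in G\\ i<j}}\frac{(1+\theta_G)\min(|\beta_i|,|\beta_j|)+\max(|\beta_i|,|\beta_j|)}{|G|-1},$$

and the problem of interest is

$$\text{minimize } L(\beta)\quad\text{subject to}\quad\Omega(\beta)\le\tau.\tag{P}$$

Let $\tau_{\max}>0$ be the least value of $\Omega$ among the unconstrained minimizers of $L$.

**Two Inequalities.** Let $G(j)$ be the group of $j$, and put $\delta_j=\theta_{G(j)}/(|G(j)|-1)$. A *ranking* is a linear order on each group. We write $i\prec j$ when $i$ and $j$ share a group and $i$ comes first. The *weight vector* of the ranking is

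$$s^*_j=1+\delta_j\,|\{i:i\prec j\}|.$$

These vectors form the set $\mathcal S_{\theta,\mathcal G}$ of [1]. Since $\min(a,b)+\max(a,b)=a+b$, for any ranking we have

$$\Omega(\beta)=\|\beta\|_1+\sum_{i\prec j}\delta_j\min(|\beta_i|,|\beta_j|).\tag{2}$$

Replacing each minimum by $|\beta_j|$ gives $N_{s^*}(\beta)$, so

$$N_{s^*}(\beta)-\Omega(\beta)=\sum_{i\prec j}\delta_j\,(|\beta_j|-|\beta_i|)_+\ \ge\ 0.\tag{3}$$

Now change a zero coefficient $\beta_k$ to $h$. The only minima in (2) that change are those pairing $k$ with a member of $S(\beta)$, and each grows by at most $|h|$. Hence, if $\beta_k=0$,

$$\Omega(\beta+he_k)-\Omega(\beta)\le q_k(S(\beta))\,|h|,\qquad\text{where } q_k(A)=1+\delta_k|A\cap G(k)|.\tag{4}$$

**Convex Surrogates.** For $\lambda>0$ and positive weights $s$, the *weighted Lasso* minimizes $L+\lambda N_s$. By the subgradient condition, $\beta$ is a solution if and only if

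$$c_j(\beta)=\lambda s_j\operatorname{sgn}\beta_j\ \text{ for } j\in S(\beta),\qquad |c_j(\beta)|\le\lambda s_j\ \text{ for } j\notin S(\beta).\tag{K}$$

Call $j$ *tight* if $|c_j(\beta)|=\lambda s_j$. Let $\mathcal W$ be the finite set of vectors $s$ with $s_j\in\{1+m\delta_j: m=0,\dots,|G(j)|-1\}$ for all $j$. Randomness enters only through the following standard fact, which does not involve $\Omega$.

**Proposition 1 (General Position).** *Let $X$ have an absolutely continuous distribution, and let $y$ be fixed or given by (1). With probability 1, the following holds for all $s\in\mathcal W$ and $\lambda>0$. The weighted Lasso has a unique solution $\bar\beta_s(\lambda)$, its tight columns are linearly independent, and at most one tight variable has coefficient zero.*

**The Assumption.** The hypothesis of [1] is as follows.

> **A0:** There is a ranking, with weight vector $s^*$, such that for each $\tau\in(0,\tau_{\max})$ problem (P) has a unique solution $\beta(\tau)$, and $N_{s^*}(\beta(\tau))\le\tau$. Moreover, $S(\beta(\tau_1))\subseteq S(\beta(\tau_2))$ whenever $0<\tau_1<\tau_2<\tau_{\max}$.

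These properties extend trivially to $\tau=0$, where $\beta(0)=0$. Put $F_\lambda=L+\lambda\Omega$.

**Proposition 2 (Penalized Form).** *Suppose **A0** and the conclusion of Proposition 1 hold, and write $b(\lambda)=\bar\beta_{s^*}(\lambda)$ for $\lambda>0$. Then:*

*(a) $b(\lambda)$ is the unique minimizer of $F_\lambda$.*

*(b) $b(\lambda)=\beta(\tau)$, where $\tau=\Omega(b(\lambda))=N_{s^*}(b(\lambda))<\tau_{\max}$.*

*(c) $b$ is continuous, and its support can only grow as $\lambda$ decreases.*

Both propositions are proved in Appendix A.

## 4 RepLasso: Tracing the Global Minima

The algorithm maintains a parameter $\lambda$, an estimate $\beta$, an active set $A$ and weights $s$. It responds to two kinds of *event*. An *entry* occurs when an inactive variable is tight. An *exit* occurs when a nonzero active coefficient reaches zero.

> **Algorithm (RepLasso [1]).** Start with $\lambda=\|X^\top y\|_\infty$, $\beta=0$, $A=\emptyset$ and $s=\mathbf 1$. This $\beta$ and $s$ are the output at this and all larger parameters. While $\lambda>0$, repeat:
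>
> **Stage 1.** Process the current event, taking the smallest index if there are several. For an exit, delete the variable from $A$. For an entry of $j$, add $j$ to $A$, then add $\delta_j$ to $s_k$ for each $k\in G(j)\setminus A$.
>
> **Stage 2.** Put $v_j=s_j\operatorname{sgn}c_j(\beta)$ for $j\in A$. Let $d_A=(X_A^\top X_A)^{-1}v$, with $d=0$ outside $A$.
>
> **Stage 3.** Find the smallest $\rho\in(0,\lambda)$ for which an event occurs at $\beta+\rho d$ with parameter $\lambda-\rho$. If no event occurs, take $\rho=\lambda$.
>
> **Stage 4.** Output $\bar\beta(\lambda-\rho')=\beta+\rho'd$ and $s(\lambda-\rho')=s$ for $0<\rho'\le\rho$. Replace $(\beta,\lambda)$ by $(\beta+\rho d,\lambda-\rho)$.

The pseudocode in [1] also rescales $d$ so that $\|Xd\|_2=1$. We omit this factor, as in [5], so that $\rho$ measures the decrease in $\lambda$. This keeps the active variables tight, as the description of the method in [1] requires.

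**Theorem 1 (RepLasso; Wauthier and Donnelly).** *Let $X$ have an absolutely continuous distribution, and let $y$ be fixed or given by (1). With probability 1, if **A0** holds with weight vector $s^*$, then the output of RepLasso satisfies*

$$\bar\beta(\lambda)=\bar\beta_{s(\lambda)}(\lambda)=\bar\beta_{s^*}(\lambda)\qquad\text{for all }\lambda>0.$$

*These vectors are exactly the global minima $\beta(\tau)$ of (P) for $0\le\tau<\tau_{\max}$.*

*Proof.* Work on the event of Proposition 1, and let $b=\bar\beta_{s^*}$. By (K), $b(\lambda)$ is zero for large $\lambda$ and nonzero for small $\lambda$. By Proposition 2(c), each $b_j$ is nonzero exactly on an interval $(0,\mu_j)$, possibly empty. If $\mu_j>0$, then at $\mu_j$ the variable $j$ has coefficient zero, and it is tight for $s^*$ by continuity. The positive $\mu_j$ are therefore distinct, by Proposition 1.

List them as $\lambda_1>\dots>\lambda_T$, with corresponding variables $j_1,\dots,j_T$. Set $\lambda_0=\infty$ and $\lambda_{T+1}=0$. For $0\le t\le T$, the support of $b$ on the interval $I_t=\{\lambda>0:\lambda_{t+1}\le\lambda<\lambda_t\}$ is $A_t=\{j_1,\dots,j_t\}$. Define $s^t\in\mathcal W$ by

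$$s^t_j=s^*_j\ \text{ for } j\in A_t,\qquad s^t_j=q_j(A_t)\ \text{ for } j\notin A_t.$$

**Step 1: the weights $s^t$ follow the greedy update.** We claim that

$$s^*_{j_t}=q_{j_t}(A_{t-1})\qquad\text{for }1\le t\le T.\tag{5}$$

If $\delta_{j_t}=0$, both sides equal 1. Otherwise, note that (3) is an equality along $b$, by Proposition 2(b). So $i\prec j$ in $G(j_t)$ implies $|b_i|\ge|b_j|$. Both $A_{t-1}$ and $A_t$ thus meet this group in initial segments of the ranking. The predecessors of $j_t$ are then exactly $A_{t-1}\cap G(j_t)$, which gives (5).

We have $s^0=\mathbf 1$. By (5), $s^t$ is obtained from $s^{t-1}$ by the Stage 1 update for an entry of $j_t$.

**Step 2: on $I_t$, the path $b$ solves the weighted Lasso with weights $s^t$.** Fix $\lambda\in I_t$ and write $b=b(\lambda)$. The equalities in (K) hold because $s^t=s^*$ on $A_t$. For $k\notin A_t$, Proposition 2(a) and (4) give

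$$0\le F_\lambda(b+he_k)-F_\lambda(b)\le-h\,c_k(b)+\tfrac12h^2\|X_k\|_2^2+\lambda s^t_k|h|.$$

Divide by $|h|$ and let $h\to0$ from each side. This yields $|c_k(b)|\le\lambda s^t_k$, which completes (K).

By continuity, for $t\ge1$ the vector $b(\lambda_t)$ is a solution for $s^t$ as well as for $s^{t-1}$. By (5), both weight vectors give $j_t$ the weight $s^*_{j_t}$, so $j_t$ is tight for both. Proposition 1 now shows:

$$\text{at }\lambda_t,\text{ for both }s^{t-1}\text{ and }s^t,\text{ the only tight variable outside }A_{t-1}\text{ is }j_t.\tag{6}$$

**Step 3: the algorithm follows $b$.** We show by induction that iteration $t$ begins with

$$(\lambda,\beta,A,s)=(\lambda_t,\ b(\lambda_t),\ A_{t-1},\ s^{t-1}).$$

For $t=1$ we have $b(\lambda_1)=0$ and $s^0=\mathbf 1$, so (K) and (6) give $\lambda_1=\|X^\top y\|_\infty$, as required.

Suppose iteration $t$ begins in this state. No active coefficient is zero, so by (6) Stage 1 adds $j_t$. The active set becomes $A=A_t$, and the weights become $s^t$ by Step 1. The matrix $X_A^\top X_A$ is invertible by Proposition 1.

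The signs of $b$ are constant on $I_t$. Hence $c_A(b(\lambda))=\lambda v$ on $I_t\cup\{\lambda_t\}$, with $v$ as in Stage 2. Subtracting two instances of this equation gives

$$b(\lambda)=b(\lambda_t)+(\lambda_t-\lambda)\,d\qquad\text{for }\lambda\in I_t,$$

so the algorithm moves along $b$.

No exit occurs on $I_t$, because the support there is $A_t$. For $k\notin A_t$, the two functions $\lambda s^t_k\pm c_k(b(\lambda))$ are affine in $\lambda$. They are nonnegative on $I_t$ by Step 2 and positive at $\lambda_t$ by (6). They are therefore positive on $(\lambda_{t+1},\lambda_t]$, so no entry occurs there. If $t<T$, then (6) for $t+1$ shows that Stage 3 stops at $\lambda_{t+1}$. If $t=T$, it runs to $0$.

This completes the induction. Thus $\bar\beta(\lambda)=b(\lambda)$ and $s(\lambda)=s^t$ on each $I_t$, and Step 2 gives the stated equalities.

Finally, each $b(\lambda)$ is some $\beta(\tau)$ with $\tau<\tau_{\max}$, by Proposition 2(b). Conversely, (K) shows that $c=0$ at the endpoint $b(0^+)$ of the last segment, so $\Omega(b(0^+))\ge\tau_{\max}$. Since $\Omega(b(\lambda_1))=0$, the continuous function $\Omega(b(\lambda))$ takes every value $\tau\in[0,\tau_{\max})$ at some $\lambda>0$. There $b(\lambda)=\beta(\tau)$. ∎

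## 5 Comparing the RepLasso and Lasso Paths

Wauthier and Donnelly also compare RepLasso with the Lasso without assuming **A0**. Here $X$ and $y$ are fixed, and $S=S(\beta^*)$. As in [1], the Lasso solution path $\hat\beta$ is taken to be computed by the algorithm with $\theta=0$. We use two of their assumptions.

> **A1:** Each group contains at most one element of $S$.
>
> **A2:** For nonempty $A\subseteq S$, no $j\notin A$ has $|X_j^\top u_A|$ equal to the common value of $|X_i^\top u_A|$, $i\in A$.

Here $u_A$ is the equiangular vector of [3, Eq. (2.6)]. It is the unit vector in the span of $X_A$ that has equal positive inner products with the signed columns $\operatorname{sgn}(c_i)X_i$, $i\in A$.

**Theorem 2 (Path Agreement).** *Suppose **A1** and **A2** hold, and let $\lambda_{\min}>0$. If $S(\hat\beta(\lambda))\subseteq S$ for all $\lambda\ge\lambda_{\min}$, then $\bar\beta(\lambda)=\hat\beta(\lambda)$ for all $\lambda\ge\lambda_{\min}$.*

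The proof, in Appendix B, condenses the induction used for Theorem 2 of [1], whose stated conclusion is $S(\bar\beta(\lambda))\subseteq S$. Our only addition is to keep equality of the paths as the conclusion. Equal vectors have equal signs, so if the Lasso also recovers the signed support of $\beta^*$ at $\lambda_{\min}$, then so does RepLasso. This is Theorem 3 of [1]. Its further assumptions **A3** and **A4**, and the external recovery lemma used in its proof, are not needed.

## 6 Conclusion

Under **A0**, the greedy weights are correct for two reasons. By (3), the variables of a group with $\theta_G>0$ enter the optimal path in the order of the ranking. By (4), the optimal path never crosses the entry thresholds that RepLasso sets. The rest of the proof is the usual bookkeeping of a homotopy method. We have not addressed when **A0** holds, and conditions on $X$ and $\beta^*$ that imply it would make the theorem easier to apply.

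## A Proofs of Section 3

### A.1 Proof of Proposition 1

We fix $y$ and show that the exceptional $X$ form a Lebesgue null set. This also covers model (1) by Fubini's theorem, since there $(X,y)$ has a joint density.

Solutions exist by coercivity. Let $\beta$ be one, with residual $r=y-X\beta$. Each tight $i$ satisfies $X_i^\top r=\lambda v_i$ with $v_i=\pm s_i\neq0$. There are finitely many choices of $v$ and of the indices below, so we may fix them.

*Independence.* Tight columns are nonzero. If they are dependent, then $X_k=X_Ja$ for some tight $k$ and some nonempty set $J\not\ni k$ of tight variables with independent columns. Taking inner products with $r$ gives $v_k=v_J^\top a$. So $X_k$ lies in $\{X_Ja:v_J^\top a=v_k\}$. This affine space is determined by the other columns and has dimension $|J|-1<n$, so the event is null.

*Uniqueness.* The loss is strictly convex in $X\beta$, so all solutions share the same residual and the same tight set. They are supported on that set, and its columns are independent. Hence they coincide.

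*Ties.* Suppose two distinct variables $j,k\notin A=S(\beta)$ are tight. By (K), $r=r_0+\lambda u$, where $r_0$ is the component of $y$ orthogonal to the columns of $X_A$, and $u=X_A(X_A^\top X_A)^{-1}v_A$. If $A$ is empty, then $r_0=y$ and $u=0$. Neither vector involves $X_j$ or $X_k$.

For almost every $X_j$ we have $X_j^\top u\ne v_j$. The equation $X_j^\top(r_0+\lambda u)=\lambda v_j$ then determines $\lambda$, and hence $r$, without reference to $X_k$. The remaining equation $X_k^\top r=\lambda v_k\ne0$ holds only for a null set of $X_k$. ∎

### A.2 Proof of Proposition 2

The function $F_\lambda$ is continuous and, by (2), coercive. Let $z$ be any minimizer, and put $\tau=\Omega(z)$. Then $z$ solves (P) at $\tau$, since a feasible point with smaller loss would have smaller $F_\lambda$.

If $\tau\ge\tau_{\max}$, then $z$ minimizes $L$, so $c(z)=0$. The function $a\mapsto F_\lambda(az)$ then has derivative $\lambda\tau>0$ at $a=1$, which contradicts minimality. Thus $\tau<\tau_{\max}$ and $z=\beta(\tau)$.

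Now **A0** and (3) give $N_{s^*}(z)=\Omega(z)$. Using (3) again, for every $\beta$,

$$L(z)+\lambda N_{s^*}(z)=F_\lambda(z)\le F_\lambda(\beta)\le L(\beta)+\lambda N_{s^*}(\beta).$$

Hence $z=b(\lambda)$, which proves (a) and (b).

For (c), the path is bounded by (b) and (2). As $\lambda'\to\lambda>0$, every limit point of $b(\lambda')$ minimizes $F_\lambda$, and so equals $b(\lambda)$. This proves continuity.

For $\lambda'<\lambda$, add the inequalities $F_\lambda(b(\lambda))\le F_\lambda(b(\lambda'))$ and $F_{\lambda'}(b(\lambda'))\le F_{\lambda'}(b(\lambda))$. The result is $\Omega(b(\lambda))\le\Omega(b(\lambda'))$. By (b) and **A0**, $S(b(\lambda))\subseteq S(b(\lambda'))$. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 2

Suppose both runs begin an iteration with the same $\lambda>\lambda_{\min}$, the same $\beta$ and the same active set $A\subseteq S$. Suppose also that the RepLasso weights satisfy $s\ge\mathbf 1$, with equality on $S$. This holds at the start, unless $\lambda_{\min}\ge\|X^\top y\|_\infty$, in which case there is nothing to prove.

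First, the event processed by the Lasso concerns a variable in $S$. This is clear for an exit. If some $j\notin S$ entered, its coefficient would have to stay zero above $\lambda_{\min}$, so the new direction would have $d_j=0$. Then $u=X_Ad_A$ would satisfy $X_i^\top u=\operatorname{sgn}c_i(\beta)$ for all $i\in A\cup\{j\}$. This is impossible if $A$ is empty, and contradicts **A2** otherwise.

Along the Lasso path we have $|c_k|\le\lambda\le\lambda s_k$ for all $k$. So every RepLasso event there is also a Lasso event. The converse holds for variables in $S$, whose weights are 1. Both runs therefore process the same event.

By **A1**, this event raises no weight on $S$, so both runs compute the same direction. RepLasso meets no event earlier than the Lasso does, and the paths agree along the whole Lasso segment. If the segment reaches $\lambda_{\min}$, we are done. Otherwise the Lasso event that ends it again concerns a variable in $S$. RepLasso then stops at the same point, and the induction continues. ∎
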